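\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{oss}[defn]{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\V}{\mathcal V}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}

\begin{document}

\title{\bf The failure probability of restart procedures that learn from the best so far solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the failure probability of a restarted meta-heuristic can decrease when the restart time is learned from best so far solutions, as proposed by Palmigiani and Sebastiani. Call an algorithm regular if its fitness takes at least three values and every non-worsening transition of its best so far value has probability bounded below. For regular algorithms, we determine the largest exponential rate available to procedures that, whenever the assumptions of those authors hold, spend asymptotically all their time on executions of the optimal length. One explicit procedure attains this rate for every regular algorithm. The rate lies between those given by the \emph{worst} restart times for reaching the best and the second best fitness value. For regular algorithms, the procedure of Palmigiani and Sebastiani has no better rate than a single execution without restart, and ours can be better by an arbitrarily large factor.

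We then drop the convergence requirement and consider a favourable case with integer fitness: the second best value is a trap, and a fraction at most $\alpha$, constant in time, of the arrivals at the two best values is optimal. Compared with the best restart time not exceeding $D$, the least worst-case loss in the rate, for procedures that know only $\alpha$ and $D$, is a factor $(1+O(\sqrt\alpha))(1+\alpha\log D)$ as $\alpha\to0$. Schedules fixed in advance lose a factor of at least $\log D$.
\end{abstract}

\section{Introduction}

A stochastic meta-heuristic algorithm (MHA) for combinatorial optimization may stay near a suboptimal solution for a very long time. The usual remedy is to restart it. Let $p(t)$ be the probability that one execution has not found the optimum after $t$ steps. With a restart every $t$ steps, the failure probability after $n$ steps is about $p(t)^{n/t}$. It thus decreases exponentially, with \emph{failure exponent} $-t^{-1}\log p(t)$. This exponent can vary enormously with $t$, and $p$ is unknown.

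Most of the theory concerns Las Vegas algorithms, which report only whether they have succeeded. In \cite{LSZ}, a universal schedule is shown to have an expected time within a logarithmic factor of the optimal one, and this order cannot be improved in the worst case; finer bounds are given in \cite{Scaman}. Schedules with small tail probabilities are constructed in \cite{Alt}, and the effect of a periodic restart on the tail is examined in \cite{ER}. An MHA differs in two ways: it shows intermediate fitness values, and it cannot recognize the optimum. In \cite{Streeter}, intermediate observations are used to minimize the expected time when their law is known. In \cite{Bae}, the cost of an unknown optimal value is computed for a different task, that of dividing complete executions among several problems.

Palmigiani and Sebastiani \cite{PS} turn the intermediate values into a restart procedure (RP). They estimate $p$ by treating the best value seen so far as the optimum. Their target is the point $t_m$ that minimizes $g(t)=[(1-p(t)^{1/t})p(t)]^{-1}$, a bound on the expected time. Under three assumptions, recalled in Section \ref{sec:conv}, they prove that their estimate of $t_m$ converges almost surely. They then measure the failure probability of the RP experimentally, and find it far below that of the MHA. However, their proof describes what happens after the optimum has been found, whereas the failure probability depends only on what happens before. This leaves open how small a failure probability such learning can give.

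Here we answer this question at the level of exponents, for \emph{regular} MHAs: those with at least three fitness values whose non-worsening transitions have probabilities bounded below. Call a procedure \emph{convergent} if, under the assumptions of \cite{PS}, it spends asymptotically all its time on executions of length $t_m$. We determine the best exponent of a convergent procedure, and give one procedure that attains it for all regular MHAs. This exponent is governed by the worst restart time rather than by the best one. The same holds if $t_m$ is defined as the restart time with the largest exponent. For the RP itself, we show that the exponent on a regular MHA never exceeds that of the MHA without restart.

We also determine how much best so far values can give when convergence is not required and the surrogate is accurate. Suppose that the fitness is an integer, that the second best value is a trap, and that a constant fraction at most $\alpha$ of the arrivals at the two best values is optimal. Then the logarithmic loss $\log D$, with respect to the best restart time up to $D$, is replaced by $1+\alpha\log D$. The upper and lower bounds agree as $\alpha\to0$, uniformly in $D$.

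Conflicts between efficiency and error probability are known for bandit problems \cite{BMS}, \cite{FG}. In \cite{KTH}, a relative entropy bound on the error exponent is derived for best arm identification, and the authors explain why following a plug-in estimate may not attain it. We attain our bound because a long execution also reveals the outcome of all shorter ones. Our tools are classical: change of measure as in \cite{LR}, the method of types \cite{CT}, forced exploration as in \cite{GK}, and exponential weights \cite{CBL}, used in the spirit of Blackwell's approachability \cite{Blackwell}. The sums of geometric means in Section \ref{sec:faithful} are Hellinger transforms, which also give the exponents of hypothesis exclusion \cite{JMMW}.

\section{The procedure}

Let $Y(t)$ be the best fitness value found by one execution, or \emph{replication}, of the MHA in its first $t$ steps. An \emph{instance} is the law $P$ of such a non-increasing process. We always assume that the set $\V$ of values taken with positive probability is finite, and denote its elements by $f_m<f_2<f_3<\cdots$. Thus $p(t)=P(Y(t)>f_m)$. A \emph{word} $y$ is a finite non-increasing sequence, $|y|$ is its length, and $P_t$ is the law of $(Y(1),\dots,Y(t))$.

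At each step, a \emph{procedure} advances one of infinitely many independent replications by one time unit. Its choice may depend on all the values seen and on an independent random seed. In particular, it may suspend and resume replications. It is told neither $P$ nor $f_m$. Let $F_P(n)$ be the probability that $f_m$ has not appeared in the first $n$ steps; $n$ is the pseudo-time of \cite{PS}. We set
$$
\underline E(P)=\liminf_{n\to\infty}\frac{-\log F_P(n)}n,\qquad
\overline E(P)=\limsup_{n\to\infty}\frac{-\log F_P(n)}n .
$$
Logarithms are natural, and $\KL$ denotes relative entropy.

We rate the restart time $t$ by a \emph{score} $\varphi_t(p(t))$. The functions $\varphi_t$ are fixed and continuous on $[0,1]$, and satisfy:
\begin{itemize}
\item[(a)] for $0<u<1$, $\varphi_t(u)$ is positive and strictly decreasing in $t$;
\item[(b)] $\varphi_t(u)\le-t^{-1}\log u$, and the ratio of the two sides tends to one as $u\uparrow1$.
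\end{itemize}
The choice $\varphi_t(u)=u(1-u^{1/t})$ gives the score $1/g(t)$ of \cite{PS}. Two other possible choices are $(1-u)/t$, which corresponds to a bound used in \cite{LSZ}, and $1-u^{1/t}$, which orders restart times by their failure exponents.

Let $Q$ be a finitely supported law on words of length $t$. Let $v(Q)$ be the least value that occurs under $Q$, and put $q(s)=Q(y_s>v(Q))$. We call $Q$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\varphi_1(q(1))<\varphi_2(q(2))<\dots<\varphi_t(q(t)).
\end{equation}
For $t=1$, every law is admissible. When $Q$ is an empirical law, $q$ is the best so far estimate of \cite{PS}.

Our \emph{checked procedure} (CP) keeps a separate sample for each length. It uses the largest length that passes the test (\ref{eq:adm}) on its own sample. Put $M_k=1+\lfloor\log k\rfloor$. The pseudo code is as follows.

\medskip\noindent
\textbf{for} replication $k=1,2,\dots$ \textbf{do}\\
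\hspace*{1em} for $t\le M_k$, let $R_t$ be the number of earlier replications of length exactly $t$;\\
\hspace*{1em} \textbf{if} $R_t<\sqrt k$ for some $t\le M_k$ \textbf{then}\\
\hspace*{2em} let $L_k$ be the least such $t$ (the replication is \emph{forced});\\
\hspace*{1em} \textbf{else}\\
\hspace*{2em} let $L_k$ be the largest $t\le M_k$ whose $R_t$ words have an admissible empirical law;\\
\hspace*{1em} \textbf{end if}\\
\hspace*{1em} execute a new replication for $L_k$ steps and store its word;\\
\textbf{end for}

\section{Convergence and failure exponents}\label{sec:conv}

Let $\C$ be the class of instances such that
\begin{enumerate}
\item $p(t)\to0$;
\item $\varphi_t(p(t))$ has a unique maximum point $t_m$, and is strictly increasing for $t\le t_m$;
\item $p(1)<1$.
\end{enumerate}
For the score $1/g$, these are the assumptions of \cite{PS}.

\begin{defn}
After $n$ steps, let $\Delta_n$ be the number of steps spent on replications whose current length differs from $t_m$. A procedure is \emph{convergent} if $\Delta_n/n\to0$ in probability for every instance in $\C$.

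An instance is \emph{regular} if $|\V|\ge3$ and there is $c>0$ with the following property. Each value in $\V$ has probability at least $c$ of being $Y(1)$. Given any past up to time $t$, each value in $\V$ not exceeding $Y(t)$ has probability at least $c$ of being $Y(t+1)$.
\end{defn}

\begin{oss}
If the fitness takes at least three values, regularity holds whenever, at each iteration, every configuration has a probability bounded below of being the only one sampled. This is so for the (1+1) evolutionary algorithm, and for an ant system on binary strings with pheromone bounds and no local search.
\end{oss}

For a regular $P$, let $\A_t$ be the set of admissible laws on words of length $t$ with entries in $\V\setminus\{f_m\}$. We define
\begin{equation}\label{eq:Estar}
E^*(P)=\inf_{t\ge1}\ \inf_{Q\in\A_t}\frac{\KL(Q\|P_t)}{t}.
\end{equation}
Since $P_t$ charges every word of length $t$ over $\V$, the function $\KL(\cdot\|P_t)$ is finite and continuous.

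\begin{lemma}\label{lem:change}
Let $P$ and $Q$ be instances, with $Q_t\ll P_t$ for all $t$, such that $Q$ never takes the optimal value of $P$. For a possibly empty word $y$ charged by $Q$, let $\kappa(y)$ be the relative entropy of the law of the next value after $y$ under $Q$ with respect to that under $P$. For any procedure,
$$
-\log F_P(n)\le\mathbb E_Q\sum_{k=1}^n\kappa(y^{(k)}),
$$
where $y^{(k)}$ is the word already produced by the replication advanced at step $k$.
\end{lemma}

\begin{proof}
Let $\ell$ be the log-likelihood ratio of $Q$ to $P$ for the first $n$ observations, given the seed. Every history that is possible under $Q$ is a failure for $P$. Hence $F_P(n)\ge\mathbb E_Qe^{-\ell}\ge e^{-\mathbb E_Q\ell}$. The conditional mean of the $k$-th increment of $\ell$ is $\kappa(y^{(k)})$.
\end{proof}

\begin{lemma}\label{lem:ext}
Let $P$ be regular, and let $\A_t^\circ$ consist of the $Q\in\A_t$ with $0<q(t)\le q(1)<1$. Then
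\begin{enumerate}
\item $\A_t^\circ$ is dense in $\A_t$;
\item each $Q\in\A_t^\circ$ extends to an instance in $\C$ with the same values and with $t_m=t$;
\item $P_t(\cdot\mid Y(t)>f_2)$ is a limit of laws $Q\in\A_t^\circ$ with $v(Q)=f_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
$\mathbf{1.}$ If $t=1$, mix $Q$ with a small multiple of the uniform law on $\V\setminus\{f_m\}$. Let $t\ge2$. By (a) and continuity, $\varphi_2(0)\le\varphi_1(0)$, so (\ref{eq:adm}) implies $q(1)>0$. Thus $v(Q)<\max\V$. Mix $Q$ with small masses on the two constant words with entries $v(Q)$ and $\max\V$. This preserves $v(Q)$ and the strict inequalities (\ref{eq:adm}), and gives a law in $\A_t^\circ$.

$\mathbf{2.}$ At each step after time $t$, let the process move to $v(Q)$ with probability $\delta>0$, and otherwise keep its value. The failure probability of this instance is $q(s)=q(t)(1-\delta)^{s-t}$ for $s\ge t$, so assumptions 1 and 3 hold. Put $a=\varphi_t(q(t))>0$. We need $\varphi_s(q(s))<a$ for all $s>t$.

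Choose $s_0>t$ with $-s_0^{-1}\log q(t)<a/2$. If $-\log(1-\delta)<a/2$, then (b) gives the inequality for $s\ge s_0$. For each of the finitely many remaining $s$, we have $\varphi_s(q(s))\to\varphi_s(q(t))<a$ as $\delta\to0$. A sufficiently small $\delta$ therefore works.

$\mathbf{3.}$ Let $R$ be the law of the word that equals $f_3$ before a random time $S$ and $f_2$ from $S$ on, where $\mathbb P(S\le s)=s^2/t^2$ for $s\le t$. Take
$$Q=(1-\varepsilon)P_t(\cdot\mid Y(t)>f_2)+\varepsilon R.$$
Then $v(Q)=f_2$ and $q(s)=1-\varepsilon s^2/t^2$. By (b), $\varphi_s(q(s))/\varepsilon\to s/t^2$ as $\varepsilon\to0$. Hence $Q\in\A_t^\circ$ for small $\varepsilon$.
\end{proof}

\begin{thm}\label{thm:main}
For any score satisfying (a) and (b),
\begin{enumerate}
\item every convergent procedure has $\overline E(P)\le E^*(P)$ for every regular $P$;
\item the CP is convergent;
\item the CP has $\underline E(P)=\overline E(P)=E^*(P)$ for every regular $P$.
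\end{enumerate}
\end{thm}

\begin{proof}
$\mathbf{1.}$ Take a law in $\A_t^\circ$, and let $Q\in\C$ be its extension from Lemma \ref{lem:ext}. Put $K=\KL(Q_t\|P_t)$. We bound the sum in Lemma \ref{lem:change}.

If replication $i$ is started, its first $t$ steps contribute at most $\sum_{s=0}^{t-1}\kappa(Y_i(1),\dots,Y_i(s))$. This variable has mean $K$ by the chain rule. It is independent of the event that the replication is started within $n$ steps, because that event is determined by the seed and the other replications. At most $n/t+\Delta_n$ replications are started. At most $\Delta_n$ steps take a replication beyond length $t$, and each contributes at most $\log(1/c)$. Therefore
$$
-\log F_P(n)\le \frac{nK}{t}+\Big(K+\log\frac1c\Big)\mathbb E_Q\Delta_n .
$$
Since $Q\in\C$ and $\Delta_n\le n$, convergence gives $\mathbb E_Q\Delta_n=o(n)$. Thus $\overline E(P)\le K/t$. We conclude by point 1 of Lemma \ref{lem:ext} and the continuity of $\KL(\cdot\|P_t)$.

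$\mathbf{2.}$ The CP fixes the length of a replication before starting it. We may therefore draw in advance, independently for each $t$, an i.i.d.\ list of words with law $P_t$, and assign them in order to the replications of length $t$. Let $\hat Q_{t,r}$ be the empirical law of the first $r$ words of list $t$.

Let $P\in\C$. By assumptions 2 and 3 and the strong law of large numbers, almost surely $\hat Q_{t_m,r}$ has least value $f_m$ and is admissible for all large $r$.

Next, choose $0<\eta<1-p(1)$ so small that $\varphi_{t_m}(u)>\varphi_{t_m+1}(u')$ whenever $|u-p(t_m)|\le\eta$ and $|u'-p(t_m+1)|\le\eta$. Let $t>t_m$. Suppose that $\hat Q_{t,r}(y_s>f_m)$ is within $\eta$ of $p(s)$ for $s=1,t_m,t_m+1$. Then $v(\hat Q_{t,r})=f_m$, and $\hat Q_{t,r}$ is not admissible. Hoeffding's inequality gives
$$\mathbb P(\hat Q_{t,r}\text{ is admissible})\le6e^{-2\eta^2r}.$$
This is summable over the pairs $r\ge t>t_m$. Almost surely, only finitely many such pairs give an admissible law.

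If $k$ is large and replication $k$ is not forced, then $R_t\ge\sqrt k\ge M_k\ge t$ for every candidate $t$. Hence, almost surely, all but finitely many unforced replications have length $t_m$. Among the first $n$ replications, each length is forced at most $\lceil\sqrt n\rceil$ times. It follows that $\Delta_n=O(M_n^2\sqrt n)$ almost surely.

$\mathbf{3.}$ By points 1 and 2, it is enough to prove $\underline E(P)\ge E^*(P)$. Consider the replications started in the first $n$ steps. Their assigned lengths are at most $M=M_n$. Let $r_t$ be the value of $R_t$ at the last unforced choice of length $t$, and let $r_t=0$ if there was no such choice. At most $r_t+1+\lceil\sqrt n\rceil$ replications were assigned length $t$, so
\begin{equation}\label{eq:count}
\sum_{t\le M}t\,r_t\ge n':=n-M^2(\sqrt n+2).
\end{equation}
If $r_t>0$, then $\hat Q_{t,r_t}$ is admissible and its words have been completely observed. On the event of failure they avoid $f_m$, so that $\hat Q_{t,r_t}\in\A_t$.

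For $r$ independent samples from a law $\mu$ on $N$ points, the empirical law belongs to a set $\A$ with probability at most $(r+1)^N\exp(-r\inf_{Q\in\A}\KL(Q\|\mu))$; see \cite[Theorem 11.4.1]{CT}. A word is determined by the multiplicities of its entries, so here we can take $N=(M+1)^{|\V|}$. For fixed $1\le r\le n$, we obtain
$$\mathbb P(\hat Q_{t,r}\in\A_t)\le(n+1)^Ne^{-rtE^*(P)}.$$
The lists are independent. Summing over the at most $(n+1)^M$ possible vectors $(r_t)$ satisfying (\ref{eq:count}), we get
$$F_P(n)\le(n+1)^{M+MN}e^{-n'E^*(P)}=e^{-nE^*(P)+o(n)}.\qedhere$$
\end{proof}

The best periodic restart has exponent $\sup_t\{-t^{-1}\log p(t)\}$. The next result places $E^*$ between two \emph{infima} of this form.

\begin{thm}\label{thm:worst}
Let $P$ be regular and put $p_2(t)=P(Y(t)>f_2)$. Then
$$
\inf_{t\ge1}\frac{-\log p(t)}t\ \le\ E^*(P)\ \le\ \inf_{t\ge1}\frac{-\log p_2(t)}t .
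$$
Moreover, $E^*(P)\le-\log p(1)$.
\end{thm}

\begin{proof}
A law $Q\in\A_t$ is concentrated on an event of $P_t$-probability $p(t)$, so $\KL(Q\|P_t)\ge-\log p(t)$. The law in point 3 of Lemma \ref{lem:ext} has relative entropy $-\log p_2(t)$, which gives the second inequality by continuity. Finally, $P_1(\cdot\mid Y(1)>f_m)$ belongs to $\A_1$ and has relative entropy $-\log p(1)$.
\end{proof}

In particular, on a regular instance no convergent procedure has a better exponent than restarting after every step.

The RP needs a separate argument, because its replications eventually become longer than $t_m$. We recall its definition. At iteration $k$ it holds $r_k$ replications of common length $T_k$. It computes $g_k(t)=[(1-q(t)^{1/t})q(t)]^{-1}$, for $t\le T_k$, from their empirical law. Let $\hat\sigma_k$ be the first relative minimum of $g_k$, endpoints included; thus no absolute minimum precedes $\hat\sigma_k$. If $\hat\sigma_k<\lambda T_k$, the number of replications is raised to $f_r(r_k)>r_k$. Otherwise their length is raised to $f_T(T_k)>T_k$. Here $\lambda\in(0,1)$. We use the following result, in which $\C$ refers to the score $1/g$ \cite[Lemma III.2 and Theorem III.4]{PS}:
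\begin{equation}\label{eq:PS}
\text{for every instance in $\C$, almost surely } r_k\to\infty\text{ and }\sup_kT_k>t_m/\lambda .
\end{equation}

\begin{thm}\label{thm:RP}
For any choice of its parameters and any regular $P$, the RP satisfies
$$\overline E(P)\le\limsup_{t\to\infty}\frac{-\log p(t)}t .$$
The right-hand side is the upper exponent of a single execution without restart.
\end{thm}

\begin{proof}
Fix integers $b\ge4$ and $M>4b/\lambda$. Lemma \ref{lem:ext} gives an instance $Q\in\C$ with $t_m=M$, values in $\V\setminus\{f_m\}$, least value $f_2$, and $0<q(1)<1$.

We first construct a finite history. By (\ref{eq:PS}), some history of positive $Q$-probability leads the RP to a length at least $M$, say with $r$ replications. Choose an iterate $r'=f_r^{(j)}(r)\ge2r+8$. Require the replications $r+1,\dots,r'$ to start alternately at $f_2$ and above $f_2$. This event still has positive $Q$-probability, and by (\ref{eq:PS}) the RP almost surely reaches $r'$ replications. Hence there is a finite history $h$, of positive $Q$-probability, that ends with $r'$ replications of some length $T\ge M$. At least $r'/4$ of them start at $f_2$, and at least $r'/4$ start above it. The history avoids $f_m$, and by regularity $P(h)>0$.

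Now work under $P$, and divide the subsequent replications into blocks of $b$. Call a block \emph{bad} if, during their first $T$ steps, its first replication is constantly $f_2$, its second is constantly $f_3$, and the others avoid $f_m$. Blocks are bad independently, each with probability at least $c^{2T}p(T)^b$.

Suppose that $h$ occurs and is followed by bad blocks. The best value seen remains $f_2$. Among the first $i\ge r'$ replications, each of the two kinds of start occurs at least $r'/4+\lfloor(i-r')/b\rfloor\ge i/(2b)$ times. Therefore $g_k(1)\le4b$. On the other hand,
\begin{equation}\label{eq:et}
u(1-u^{1/t})\le\frac{-u\log u}{t}\le\frac1{et},
\end{equation}
so $g_k(t)\ge et$. It follows that $\hat\sigma_k\le4b/e<\lambda T$. Thus the RP keeps adding replications of length $T$, and it keeps failing. We obtain
$$F_P(n)\ge P(h)\big(c^{2T}p(T)^b\big)^{\lceil n/(bT)\rceil},$$
and hence
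$$\overline E(P)\le\frac2b\log\frac1c+\sup_{t\ge M}\frac{-\log p(t)}t .$$
Let $M\to\infty$ and then $b\to\infty$.
\end{proof}

\section{The gain from a faithful surrogate}\label{sec:faithful}

We now allow all procedures, and consider instances for which the second best value gives correct information about the restart time. Fix $\alpha\in(0,1)$ and an integer $D\ge1$.

\begin{defn}
Let $P$ be an instance with integer values and $|\V|\ge2$, and let $S$ be the first time at which $Y\le f_2$. We call $P$ \emph{faithful} if there is $\alpha_P\in(0,\alpha]$ such that, for every $s\le D$,
$$P(S=s,\ Y(s)=f_m)=\alpha_P\,P(S=s),$$
and $Y(s)=f_2$ implies $Y(D)=f_2$ almost surely.
\end{defn}

The law of $S$, the number $\alpha_P$, the fitness values and the behaviour above $f_2$ are otherwise arbitrary, and the procedure does not know them. Regularity is no longer assumed. The best periodic restart with period at most $D$ has exponent
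$$J(P)=\max_{t\le D}\frac{-\log p(t)}t .$$
Let $\Lambda(\alpha,D)$ be the infimum of the $L>0$ for which one procedure has $\underline E(P)\ge J(P)/L$ for all faithful $P$. We put
$$
\beta=\frac\alpha{1-\alpha},\qquad H_D=\sum_{t=1}^D\frac1t,\qquad
\bar\Lambda=(1+\beta)(1+\sqrt\beta+2\beta)\Big(1+\beta\log\frac{eD}\alpha\Big).
$$

Given instances $P^1,\dots,P^N$, let $w_j(y)$ be the $P^j$-probability of the word $y$ if $y$ avoids the optimal value of $P^j$, and zero otherwise. For a probability vector $\pi$, set
$$Z_\pi(t)=\sum_{|y|=t}\ \prod_{j:\pi_j>0}w_j(y)^{\pi_j}.$$
The first lemma builds a procedure from a bound on $Z_\pi$. The second proves that bound for faithful instances.

\begin{lemma}\label{lem:weights}
Let $E_1,\dots,E_N\ge0$. Suppose that for every $\pi$ there is $t\le D$ with $Z_\pi(t)\le\exp(-t\sum_j\pi_jE_j)$. For each $\varepsilon>0$, there are a constant $C\ge1$ and a procedure with replications of length at most $D$ such that
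$$F_{P^j}(n)\le Ce^{-(E_j-2\varepsilon)n}\qquad\text{for all $j$ and $n$.}$$
\end{lemma}

\begin{proof}
Consider the finitely many words of length at most $D$ over the values of the $N$ instances. For $\delta>0$, define a vector $x(y)$ by
$$x_j(y)=\log\max\{w_j(y),\delta\}+(E_j-\varepsilon)|y|.$$
For a fixed $\pi$ and its corresponding $t$, the sum $\sum_{|y|=t}e^{\pi\cdot x(y)}$ decreases to a limit at most $e^{-\varepsilon t}$ as $\delta\downarrow0$. For some $\delta$ it is therefore less than one, and by continuity it remains so in a neighbourhood of $\pi$. Cover the simplex by finitely many such neighbourhoods and take the least $\delta$. Every $\pi$ then has a length $t(\pi)\le D$ with
\begin{equation}\label{eq:kraft}
\sum_{|y|=t(\pi)}e^{\pi\cdot x(y)}\le1 .
\end{equation}

Choose $K>0$ with $|x_j(y)|\le K$ for all $j,y$, and put $\eta=2\varepsilon/K^2$. After observing the words $y_1,\dots,y_{k-1}$, the procedure forms the probability vector $\pi^k_j\propto\exp(\eta\sum_{i<k}x_j(y_i))$. It then executes a new replication for $t(\pi^k)$ steps. Words containing other values are ignored in this update; they do not occur under $P^1,\dots,P^N$.

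By Hoeffding's lemma, the word $y_k$ increases $\log\sum_j\exp(\eta\sum_ix_j(y_i))$ by at most $\eta\,\pi^k\cdot x(y_k)+\eta^2K^2/2$. Hence, for every sequence of words and every $j$,
\begin{equation}\label{eq:regret}
\sum_{i\le k}x_j(y_i)\le\sum_{i\le k}\pi^i\cdot x(y_i)+\frac{\log N}\eta+\varepsilon k .
\end{equation}

Let $n\ge D$. Stop at the first $k$ for which the total length exceeds $n-D$, and let $\Gamma$ be the set of resulting sequences. Their total length, and hence $k$, is at most $n$. They are the leaves of a finite tree, so (\ref{eq:kraft}) gives $\sum_\Gamma\prod_ie^{\pi^i\cdot x(y_i)}\le1$. Using (\ref{eq:regret}) and the definition of $x_j$, we find
$$F_{P^j}(n)\le\sum_\Gamma\prod_iw_j(y_i)\le N^{1/\eta}e^{2\varepsilon n-E_j(n-D)}.$$
Take $C=N^{1/\eta}e^{D\max_jE_j}$, which also covers $n<D$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $P^1,\dots,P^N$ be faithful, each with $p(D)<1$. For every $\pi$ there is $t\le D$ such that
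$$Z_\pi(t)\le\exp\Big(-\frac t{\bar\Lambda}\sum_j\pi_jJ(P^j)\Big).$$
\end{lemma}

\begin{proof}
Discard the indices with $\pi_j=0$, and put $I=\max_{t\le D}(1-Z_\pi(t))/t$. At a maximum point, $Z_\pi(t)=1-tI\le e^{-tI}$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
\sum_j\pi_jJ(P^j)\le\bar\Lambda I .
\end{equation}

Let $\nu_j(s)$ be the probability that $P^j$ first takes its second best value at time $s$, and put $G_j(t)=\sum_{s\le t}\nu_j(s)$. Its probability of success by time $t\le D$ is $\beta_jG_j(t)\le\alpha$, where $\beta_j=\alpha_{P^j}/(1-\alpha_{P^j})\le\beta$. Since $-\log p\le(1-p)/p$,
\begin{equation}\label{eq:J}
J(P^j)\le(1+\beta)\max_{t\le D}\frac{\beta_jG_j(t)}t .
\end{equation}

Let $u$ be the largest of the second best values, and let $U$ be the set of indices whose second best value is $u$. Define
$$
a_s=\frac{\sum_{j\in U}\pi_j\sqrt{\nu_j(s)}}{\sum_{j\in U}\pi_j},\qquad
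X_j(t)=\begin{cases}\sum_{s\le t}\big(\sqrt{\nu_j(s)}-a_s\big)^2,&j\in U,\\ G_j(t),&j\notin U,\end{cases}
$$
and
$$B(t)=\sum_{s\le t}a_s^2,\qquad A(t)=\sum_j\pi_j\beta_jG_j(t),\qquad X(t)=\sum_j\pi_jX_j(t).$$
Here $A$ is the average success probability, while $X$ measures the disagreement among the instances.

$\mathbf{1.}$ We first show that, for $t\le D$,
\begin{equation}\label{eq:defect}
A(t)+X(t)\le1-Z_\pi(t)\le tI .
\end{equation}
Only words with all entries at least $u$ contribute to $Z_\pi(t)$. Divide them into cells according to the first time $s\in\{1,\dots,t,\infty\}$ at which they equal $u$. Let $z_j(s)$ be the $P^j$-probability of cell $s$. By H\"older's inequality and the arithmetic-geometric mean inequality, this cell contributes at most
$$
\prod_jz_j(s)^{\pi_j}\le\Big(\sum_j\pi_j\sqrt{z_j(s)}\Big)^2=\sum_j\pi_jz_j(s)-\mathrm{Var}_{j\sim\pi}\sqrt{z_j(s)} .
$$
For $j\in U$ and $s\le t$, faithfulness gives $z_j(s)=\nu_j(s)$. The variance is then at least $\sum_{j\in U}\pi_j(\sqrt{\nu_j(s)}-a_s)^2$. Moreover, $\sum_sz_j(s)=1-\beta_jG_j(t)$ for $j\in U$. For $j\notin U$, the two best values are both below $u$, so $\sum_sz_j(s)\le1-\beta_jG_j(t)-G_j(t)$. Summing over the cells proves (\ref{eq:defect}). In particular $I>0$, because $A(D)>0$.

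$\mathbf{2.}$ Next we bound $\beta_jG_j(t)$; we omit the argument $t$ where possible. For $j\in U$, the triangle inequality in $\mathbb R^t$ gives
\begin{equation}\label{eq:tri}
\big|\sqrt{G_j}-\sqrt B\big|\le\sqrt{X_j}.
\end{equation}
Put $\bar\beta=\sum_{j\in U}\pi_j\beta_j>0$. By (\ref{eq:tri}) and Minkowski's inequality with weights $\pi_j\beta_j$, we have $\sqrt{\bar\beta B}\le\sqrt A+\sqrt{\beta X}$. Set $W(t)=X(t)+\beta tI$. From (\ref{eq:defect}) and $2\sqrt{AX}\le A+X$, we get
$$\bar\beta B+W\le A+X+2\sqrt{\beta AX}+\beta X+\beta tI\le(1+\sqrt\beta+2\beta)\,tI .$$
Let $\rho_j=\beta_j/\bar\beta$ for $j\in U$, and $\rho_j=0$ otherwise. Then $\sum_j\pi_j\rho_j=1$. For every $j$ we have $\sqrt{\beta_jG_j}\le\sqrt{\rho_j\bar\beta B}+\sqrt{\beta X_j}$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:CS}
\frac{\beta_jG_j(t)}t\le\Big(\rho_j+\beta\frac{X_j(t)}{W(t)}\Big)\frac{\bar\beta B(t)+W(t)}t
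\le\Big(\rho_j+\beta\frac{X_j(t)}{W(t)}\Big)(1+\sqrt\beta+2\beta)I .
\end{equation}

$\mathbf{3.}$ Finally we take the maximum over $t$. The functions $X_j$ and $W$ are non-decreasing and vanish at zero. Therefore
$$\max_{t\le D}\frac{X_j(t)}{W(t)}\le\sum_{s=1}^D\frac{X_j(s)-X_j(s-1)}{W(s)} .$$
The increments of $X$ do not exceed those of $W$. Also, $W(1)\ge\beta I$ and $W(D)\le(1+\beta)DI$. Averaging over $j$, we obtain
$$
\sum_j\pi_j\max_{t\le D}\frac{X_j(t)}{W(t)}\le\sum_{s=1}^D\frac{W(s)-W(s-1)}{W(s)}\le1+\log\frac{W(D)}{W(1)}\le\log\frac{eD}\alpha .
$$
Together with (\ref{eq:J}) and (\ref{eq:CS}), this proves (\ref{eq:goal}).
\end{proof}

\begin{thm}\label{thm:faithful}
For all $\alpha\in(0,1)$ and $D\ge1$,
\begin{enumerate}
\item $\Lambda(\alpha,D)\ge1+\alpha(H_D-1)$;
\item $\Lambda(\alpha,D)\le\bar\Lambda$;
\item if a procedure ignores the observed values and has $\underline E(P)\ge J(P)/L$ for all faithful $P$, then $L\ge H_D$.
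\end{enumerate}
In particular, as $\alpha\to0$ and uniformly in $D$,
$$\Lambda(\alpha,D)=(1+O(\sqrt\alpha))(1+\alpha\log D).$$
\end{thm}

\begin{proof}
$\mathbf{1.}$ We use instances that have value $2$ until they \emph{descend}. A descent leads to $0$ with probability $\alpha$ and to $1$ otherwise, and the value never changes afterwards. Such instances are faithful. Fix $b\in(0,1)$. Under $P^1$, a descent occurs at time $1$ with probability $b$, and never later. For $2\le t\le D$, the instance $P^t$ is the same, except that a replication still at $2$ descends at time $t$ with probability $\sqrt b$. Put $d=-\log(1-\alpha b)$. Then $J(P^1)=d$, and $J(P^t)\ge\alpha(1-b)\sqrt b/t$ for $t\ge2$.

Suppose that a procedure has $\underline E\ge J/L$ on these instances. Let $Q$ be $P^1$ conditioned on avoiding $0$. Let $\xi_t(n)$ be the expected fraction, under $Q$, of the first $n$ steps that take a replication from length $t-1$ to length $t$. Along a subsequence, these fractions converge to numbers $\xi_t$ with $\sum_{t\le D}\xi_t\le1$. Lemma \ref{lem:change} gives
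$$
\frac dL\le\xi_1d,\qquad
\frac{\alpha(1-b)\sqrt b}{Lt}\le d-\xi_t\log(1-\sqrt b)\quad(2\le t\le D).
$$
Thus $\xi_1\ge1/L$. Since $d=O(b)$, we also have $\xi_t\ge\alpha/(Lt)-o(1)$ as $b\to0$. Summing and letting $b\to0$ proves the point.

$\mathbf{2.}$ Instances with $p(D)=1$ have $J=0$ and can be ignored. Group the other faithful instances according to the support of $P_D$, which determines $f_m$. Since the values are integers, there are countably many groups. Within a group, the laws $P_D$ form a subset of a Euclidean space. We can therefore choose a sequence $P^1,P^2,\dots$ of these instances whose laws are dense in every group. Put $E_j=J(P^j)/\bar\Lambda$.

Lemmas \ref{lem:weights} and \ref{lem:max}, with $2\varepsilon=1/N$, give a procedure and a constant $C_N$ for the first $N$ instances. For $N=1,2,\dots$ in turn, execute this procedure on new replications for a fixed number $n_N\ge\max\{1,N\log(C_NC_{N+1})\}$ of steps. The stages are independent. Let $N\ge j$ and $n=n_1+\dots+n_N+s$, with $0\le s\le n_{N+1}$. Then
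$$
-\log F_{P^j}(n)\ge\sum_{i=j}^N\Big(E_j-\frac2i\Big)n_i+\Big(E_j-\frac1{N+1}\Big)s=nE_j-o(n).
$$

Now take any faithful $P$ with $p(D)<1$, and any $\varepsilon>0$. Some $P^j$ in its group satisfies $P_D\le e^\varepsilon P^j_D$ and $J(P^j)\ge J(P)-\varepsilon$. The first inequality passes to shorter words by summation. The probability of a history of $n$ steps is a product of at most $n$ probabilities of words of length at most $D$. Hence $F_P(n)\le e^{\varepsilon n}F_{P^j}(n)$, and $\underline E(P)\ge(J(P)-\varepsilon)/\bar\Lambda-\varepsilon$. Let $\varepsilon\to0$.

$\mathbf{3.}$ This is the analogue, for exponents, of the logarithmic lower bound in \cite{LSZ}. The fractions $\xi_t(n)$ no longer depend on the instance. Consider the instance that descends at time $t\le D$ with probability one. It has $J=-t^{-1}\log(1-\alpha)$, and Jensen's inequality gives $F_P(n)\ge(1-\alpha)^{n\xi_t(n)}$. Thus $\liminf_n\xi_t(n)\ge1/(Lt)$. Summing over $t\le D$ gives $L\ge H_D$.

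The last assertion follows from points 1 and 2, since $H_D\ge\log D$ and $\beta\log(e/\alpha)=O(\sqrt\alpha)$.
\end{proof}

\section{Examples}

We illustrate Section \ref{sec:conv} with two Markov chains on $\V=\{0,1,2\}$, using the score $1/g$. Fix $0<\delta<1/2$. In both chains, $Y(1)$ is uniform and the value $1$ moves to $0$ with probability $\delta$ per step. They differ only in the transitions from $2$, given below.

Both chains are regular. By (\ref{eq:et}), $g(1)=9/2<2e\le g(t)$ for $t\ge2$. Hence both satisfy the assumptions of \cite{PS} with $t_m=1$, and the periodic restart at $t_m$ has exponent $\log(3/2)$. Since $p(t)\ge\frac13(1-\delta)^{t-1}$, Theorem \ref{thm:RP} bounds the exponent of the RP by $-\log(1-\delta)$.

In the first chain, the value after $2$ is uniform on $\{0,1,2\}$. Let $Q\in\A_t$ with $t\ge2$, so that $v(Q)=1$. The function $\varphi_s(u)=u-u^{1+1/s}$ is increasing on $[0,1/e]$. If $q(s)\le1/e$ for some $s<t$, we would have
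$$\varphi_{s+1}(q(s+1))\le\varphi_s(q(s+1))\le\varphi_s(q(s)),$$
contrary to (\ref{eq:adm}). Thus $Q(y_s=2)>1/e$ for $s<t$. At the first step, and at each step from $2$, avoiding $0$ costs a relative entropy of at least $\log(3/2)$. The chain rule gives $\KL(Q\|P_t)\ge te^{-1}\log(3/2)$, and this also holds for $t=1$. Therefore the CP has exponent at least $e^{-1}\log(3/2)$ for every $\delta$. Its advantage over the RP is unbounded as $\delta\to0$.

In the second chain, the value $2$ moves to each of $0$ and $1$ with probability $\delta$. Now $p_2(t)=\frac13(1-2\delta)^{t-1}$. By Theorems \ref{thm:main} and \ref{thm:worst}, \emph{every} convergent procedure has exponent at most $-\log(1-2\delta)$. Its loss with respect to the periodic restart to which it converges is unbounded as $\delta\to0$.

\section{Conclusions}

Convergence to the optimal restart time does not give the failure probability of that restart time. On regular instances, the exact limit for convergent procedures is the exponent $E^*$ in (\ref{eq:Estar}). The CP attains it by testing each length on its own replications. On the same instances, the exponent of the RP is no better than that of the underlying algorithm. These statements concern a fixed instance and a cost tending to infinity, so they do not conflict with the gains measured in \cite{PS} at finite cost.

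Best so far values can nevertheless be very useful. On faithful instances they reduce the loss in the exponent from at least $\log D$ to about $1+\alpha\log D$, and no procedure can do asymptotically better. As $\alpha\to0$, the loss factor tends to one if and only if $\alpha\log D\to0$. The procedure used for this bound is an existence construction, and we have counted only the steps of the MHA. Finding an equally good procedure as simple as the CP remains open.

\end{document}
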